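# Identifying and Learning Shared Finite Latent States from Short Windows of Dual Non-IID Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dual non-IID time series, each sequence has a persistent environment and a hidden regime that switches over time. The existing guarantee for this setting needs infinitely long sequences, finitely many environments, known noise and a known invariant signature. We remove these four requirements for models with finitely many latent states and conditionally independent observations. Each sequence draws its own switching dynamics and emission laws from an unknown distribution. We assume that some unknown functions decode the latent state without bias in all environments, and that a positive fraction of environments satisfy a full-rank and spanning condition. The decoder is then identified, up to relabeling in those environments, from a window whose length depends on neither the number of latent states nor the number of environments. In particular, 21 observations identify the shared, linearly independent emissions of a hidden Markov model with sequence-specific transitions, provided a positive fraction of sequences have a positive initial law and a positive invertible transition matrix. For a fixed regime count and spanning length, a decoder that is linear in given features is learnable in polynomial time, if the model is polynomially conditioned and nuisance variation is absent or randomly perturbed. Without the perturbation, learning is NP-hard.

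## 1 Introduction

A collection of time series often varies in two ways at once. Each sequence has a persistent environment, such as a subject or a device, and a hidden regime switches within the sequence. Anonymous (2027) call such data *dual non-IID* and ask how hidden states can receive one meaning across environments without labels. Their answer recovers the law of each sequence from an infinitely long record. It then compares these laws through a signature functional that is known to be invariant. The environments are finite in number, and observation noise is absent or known.

Panels, clips and documents pose the opposite problem. There are many short sequences, no environment need occur twice, and nobody supplies the signature. Only an average of sequence laws is observable, and averaging destroys the low-rank structure on which spectral methods rely. Can the shared states still be recovered?

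Two facts replace the missing rank structure. First, a function that responds to only one latent state obeys a linear symmetry, which concerns reordering the blocks between its occurrences. Linear equations survive averaging. Second, and this is the main point, averaging creates no spurious solutions. If a common decoder exists, even an unknown one, then a short window contains a statistic whose mean is a weighted average of the *squared* violations of the symmetry. Violations in different environments therefore cannot cancel. After a tensor lift, the symmetry becomes a linear system from which the decoder can be computed.

Classical results on hidden Markov models (HMMs) assume one transition matrix (Mossel & Roch, 2006; Gassiat et al., 2016). Short-panel results for mixtures of chains bound the number of types (Kasahara & Shimotsu, 2009; Ahn & Kasahara, 2026). Mixed HMMs give each sequence its own parameters, usually under a parametric random-effects law (Altman, 2007). We know of no earlier identification or efficient learning theorem for their shared emissions under a general random-effects law. Appendix A discusses related work and the origins of our tools. Our contributions are:

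- **Identification.** Given a common unbiased decoder and a positive fraction of regular environments, a short window identifies the decoder up to relabeling in those environments (Theorem 1). Its length depends only on the regime count and a spanning length. Shared, linearly independent emission laws are identified up to one permutation (Corollary 1).
- **Efficient learning.** With those two parameters fixed, a linear decoder is learnable with polynomial time and sample size, under polynomial conditioning and absent or randomly perturbed nuisance variation (Theorem 2). No labels are used.
- **Boundaries.** Identification can fail without temporal dependence, and the window must grow with the regime count. Learning is NP-hard under unperturbed nuisance variation (Appendix D).

## 2 Identifying the Shared States

### 2.1 Problem Setup

**Model.** Each sequence independently draws an environment $\theta$ from an unknown law $G$. The environment includes any static context. It specifies a Markov chain $(Z_t,R_t)$ on $[n]\times[K]$, with initial law $\alpha_\theta$ and transition matrix $B_\theta$. Here $Z_t$ is the latent state, $n\ge2$, and $R_t$ is the recurrent regime. Given $\theta$ and the chain, the observations are independent, with

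$$X_t\sim\mu_{\theta,Z_t}.$$

The observation space is any measurable space. Neither stationarity nor a parametric form for $G$ is assumed.

For $K=1$, every sequence is an HMM, and $Z_t$ plays the role of the recurrent state to be aligned. For $K>1$, this is the architecture of Anonymous (2027) with a finite dynamic state and an unknown noisy sensor.

**Window convention.** A *letter* is a bounded measurable function of one observation, and a *word* is a finite string of letters. For $w=f_1\cdots f_m$, put

$$P_\theta(w)=\mathbb E_\theta\prod_{t=1}^m f_t(X_t),\qquad P(w)=\int P_\theta(w)\,dG(\theta).$$

Both functionals, and concatenation, extend linearly to combinations of words. Only the law of $X_{1:T}$ is observed. A combination $W$ of words of one length is *invisible* if $P(uWv)=0$ for all words $u,v$, possibly empty, such that $uWv$ has length at most $T$.

### 2.2 Decoders and Regular Environments

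**Condition A (Common decoder).** There are unknown letters $\phi_1,\dots,\phi_n$ such that, for $G$-almost every $\theta$,

$$\mu_{\theta,z}(\phi_y):=\int\phi_y\,d\mu_{\theta,z}=\mathbf 1\{y=z\}.$$

This holds in each of the following cases.

- The sensor is *shared*: $\mu_{\theta,z}=\mu_z$, and the $\mu_z$ are linearly independent.
- The observation is a bimeasurable mixture of content and nuisance. The content has shared, linearly independent laws given $Z_t$. The nuisance depends arbitrarily on the content, the state and the environment.
- Bounded features have additive means $b_\theta+w_z$, and the $w_z$ are affinely independent modulo the span of the offsets $b_\theta$.

Write $B_{zz'}$ for the $K\times K$ blocks of $B=B_\theta$, and let $B(z_0\cdots z_\ell)=B_{z_0z_1}\cdots B_{z_{\ell-1}z_\ell}$. Fix a *spanning length* $\ell\ge1$. For $0<\gamma\le1$, an environment is *$\gamma$-regular* if:

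**(B1)** Every latent state has initial probability at least $\gamma$.

**(B2)** The smallest singular value of $B$ is at least $\gamma$.

**(B3)** For all $z_0,z_\ell$ and all $Y\in\mathbb R^{K\times K}$,

$$\sum_{z_1,\dots,z_{\ell-1}}\operatorname{tr}\big(YB(z_0\cdots z_\ell)\big)^2\ge\gamma^2\|Y\|_F^2 .$$

It is *regular* if it is $\gamma$-regular for some $\gamma$. Qualitatively, (B3) says that the $\ell$-step path matrices between any two states span $\mathbb R^{K\times K}$.

**Condition B (Some regular environments).** The regular environments have positive $G$-probability.

The remaining environments may have arbitrary dynamics. For $K=\ell=1$, regularity means a positive initial law and an entrywise positive, invertible transition matrix. For the usual switching dynamics, $\ell$ can also be chosen independently of $n$.

**Proposition 1 (Regular switching).** *Let $B_{(z,r),(z',r')}=A_{rr'}\,p_{r'}(z'\mid z)$, where $A$ and all $p_r$ are entrywise positive, invertible stochastic matrices. Suppose that for $r\ne s$ the ratio $p_r(z'\mid z)/p_s(z'\mid z)$ is not a function of $z$ times a function of $z'$. If the initial law is positive, the environment is regular with $\ell=3K^2$.*

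### 2.3 Short-Window Recovery

A letter $\psi$ is a *marker* in $\theta$ if $\mu_{\theta,z}(\psi)\ne0$ for at most one $z$. For a tuple $y=(y_1,\dots,y_{2k})$ of words of length $\ell+1$, define

$$W_k(\psi;y)=\sum_{\sigma\in\mathfrak S_{2k}}\operatorname{sgn}(\sigma)\;\psi\,y_{\sigma(1)}\,\psi\,y_{\sigma(2)}\cdots\psi\,y_{\sigma(2k)}\,\psi. \tag{1}$$

We say that $\psi$ *passes the swap test* if $W_K(\psi;y)$ is invisible for every $y$. This is a property of the observed law. For $K=1$, it says that two blocks between occurrences of $\psi$ can be exchanged.

**Theorem 1 (Short-window identification).** *Assume Conditions A and B, and let*

$$T\ \ge\ T(K,\ell):=2\ell(K+1)^2+8K+5 .$$

*(i) A letter that is a marker in almost every environment passes the swap test. A letter that passes the test is a marker in almost every regular environment.*

*(ii) Let a second model, with the same $K$ and $\ell$, satisfy Conditions A and B with decoder $\phi'_1,\dots,\phi'_{n'}$. If it gives the same law of $X_{1:T}$, then $n'=n$. Moreover, for almost every regular $\theta$ of the first model there is a permutation $\pi_\theta$ with*

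$$\mu_{\theta,z}(\phi'_y)=\mathbf 1\{y=\pi_\theta(z)\}.$$

Relabeling the states inside an environment changes no observable law. Part (ii) thus says that $\phi'$ is itself a valid decoder in the regular environments. With a shared sensor, the permutation is global.

**Corollary 1 (Shared sensor).** *Consider two models with shared, linearly independent emission laws that satisfy Condition B with parameters $(K,\ell)$ and $(K',\ell')$. Suppose they give the same law of $X_{1:T}$, where $T\ge\max\{T(K,\ell),T(K',\ell')\}$. Then $n=n'$ and $K=K'$. After one permutation of the states, their emission laws and their laws of $Z_{1:T}$ agree.*

For mixed HMMs, $T(1,1)=21$ for every $n$. Under Proposition 1, the window is $O(K^4)$ for every $n$.

*Proof sketch.* Take $K=1$. A marker acts as a rank-one operator, so the blocks between its occurrences act as scalars and commute. Conversely, let $W$ be invisible. A decoder letter $\phi_z$ restarts the chain at $z$. For a decoder word $v$ beginning with $\phi_z$, the number $P_\theta(vW\,vW\phi_z)$ is therefore the initial probability of $z$ times a square. Its average is zero, so it vanishes almost surely. Regularity then forces $\psi$ to be a marker. For $K>1$, the Amitsur–Levitzki identity replaces commutativity, and a central polynomial supplies the square. Appendix B gives the proof.

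## 3 From Identification to Efficient Learning

### 3.1 Learning the Decoder

Now let $X_t\in\mathbb R^D$ be a feature vector with $\|X_t\|\le1$ and first coordinate $1/2$. Vectors act as linear letters. The known vector $c=(2,0,\dots,0)$ is then the constant letter $1$.

**Assumption 1 (Linear decoder and perturbed nuisance).** There are unknown subspaces $V\subset U\subseteq\mathbb R^D$ with the following properties.

1. The decoder $\phi_1,\dots,\phi_n$ is a basis of $U\cap V^\perp$, and $\|\phi_z\|\le1/\gamma$.
2. The emission means are $m_{\theta,z}=m^0_z+\xi_z$. The random vectors $m_z^0\in U$ satisfy $\langle\phi_y,m^0_z\rangle=\mathbf 1\{y=z\}$, and their joint law is otherwise arbitrary.
3. Each $\xi_z$ lies in $V$. In some orthonormal basis of $V$, all their coordinates are uniform on $[-\gamma,\gamma]$, independent of each other and of $(m^0_z)_z$.
4. Given the means, the environment is $\gamma$-regular with probability at least $\gamma$.

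The space $V$ holds the nuisance directions, including shortcuts whose relation to the state changes between sequences. The dynamics may depend on the nuisance. A shared sensor has $V=\{0\}$, and then nothing is perturbed.

Put $q=2K+1$ and $M=\mathbb E[X_1\otimes\cdots\otimes X_T]$. Identify combinations of linear words with tensors. For a tensor $W$ of order $m$, let $\mathcal C(W)$ list the contractions of $M$ with $W$ at the $T-m+1$ sets of consecutive positions. For a symmetric tensor $\tau$ of order $q$, define $W_K(\tau;y)$ by placing $\tau$ in the $q$ marker slots of (1). Set

$$L_1\psi=\mathcal C(\psi),\qquad L_q\tau=\big(\mathcal C(W_K(\tau;y))\big)_y,$$

where $y$ ranges over tuples of words in the coordinate letters. Both maps are linear, and both depend linearly on $M$.

**Algorithm.**

1. Replace $M$ by its sample mean.
2. Compute the orthogonal projector $Q$ onto the complement of the approximate kernel of $L_1$.
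3. Compute the orthogonal projector onto the approximate kernel of $\tau\mapsto(L_q\tau,\ \tau-Q^{\otimes q}\tau)$ on symmetric tensors. Output its rank as $n$.
4. Reshape this projector into a $D\times D^{q-1}\times D^q$ tensor. Decompose it into $n$ rank-one terms and keep their first factors.
5. Rescale these vectors by least squares so that they sum to $Qc$.

**Theorem 2 (Polynomial-time learning).** *Fix $K$ and $\ell$, and let $T=T(K,\ell)$. There is a constant $C=C(K,\ell)$ such that the following holds under Assumption 1. Given $\gamma$ and $\varepsilon,\delta\in(0,1)$, the algorithm uses at most $(D/(\gamma\varepsilon\delta))^C$ independent windows and arithmetic operations. With probability at least $1-\delta$, it returns $n$ and vectors $\hat\phi_z$ such that $\max_z\|\hat\phi_z-\phi_{\pi(z)}\|\le\varepsilon$ for one permutation $\pi$.*

*Proof sketch.* The squaring argument is quantitative. It bounds the off-diagonal values $\tau(m_{\theta,z_1},\dots,m_{\theta,z_q})$ in mean square through the observable quantity $\|L_q\tau\|$. Anti-concentration then shows that the kernel in step 3 is $\operatorname{span}\{\phi_z^{\otimes q}\}$, with an inverse-polynomial singular value gap. Appendix C gives the proof.

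### 3.2 Transfer to Unseen Environments

Let a new environment $\theta$ admit the same decoder. Under Assumption 1, its means may have moved arbitrarily along $V$, so its shortcuts may be reversed. Conditional independence gives

$$\Pr\nolimits_\theta(Z_{1:m}=z_{1:m})=P_\theta(\phi_{z_1}\cdots\phi_{z_m}).$$

Its latent path law is thus a list of observable moments, in the common labeling. If $K=1$ and $\theta$ is regular, the matrix $J=(P_\theta(\phi_y\phi_z))_{y,z}=\operatorname{diag}(\alpha_\theta)B_\theta$ is invertible. For every letter $f$,

$$(\mu_{\theta,z}(f))_z=J^{-1}\big(P_\theta(\phi_yf)\big)_y .$$

Unlabeled pair moments then determine the whole new HMM, with aligned states.

**Representative recovery boundaries.** Appendix D shows that (B2) cannot be dropped, that four observations do not suffice for mixed HMMs, and that $K$ observations do not suffice with $K$ regimes. It also shows that Theorem 2 fails without the perturbation unless NP = RP.

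## 4 Conclusion

When a common unbiased decoder exists and some environments are regular, short windows identify it, up to relabeling in those environments, without estimating any individual environment. Under Assumption 1, the same argument gives a polynomial-time algorithm for fixed $K$ and $\ell$.

The results concern finite latent states and conditionally independent observations. They do not cover the continuous coordinates treated by Anonymous (2027), and they do not identify $G$. We have not found the optimal window, which for mixed HMMs lies between 5 and 21. The exponent in Theorem 2 is large, and we make no claim of practical efficiency.

# Appendix

## A Related Work

**Hidden Markov and switching models.** Three observations identify a single HMM with linearly independent emissions and full-rank transitions (Gassiat et al., 2016). Well-conditioned HMMs are efficiently learnable (Mossel & Roch, 2006; Anandkumar et al., 2012). Identifiable nonlinear switching models recover continuous latents, but under one dynamical law (Hälvä & Hyvärinen, 2020; Balsells-Rodas et al., 2026).

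**Persistent heterogeneity.** Kasahara & Shimotsu (2009) and Ahn & Kasahara (2026) identify finitely many types under rank conditions. Cheng & Toda (2026) treat short hidden Markov panels without unrestricted individual parameters. Seeking moment equations free of individual effects is the approach of functional differencing (Bonhomme, 2012). Theorem 1 supplies such equations and proves that they identify. Without temporal dependence, our shared-sensor model is a topic model, for which general priors call for further assumptions such as anchor words (Arora et al., 2012).

**Borrowed ideas.** For $K=1$, the symmetry (1) is the block-switch symmetry of Diaconis & Freedman (1980), read through a sensor. Navascués & Vértesi (2018), who credit Werner for the connection, use matrix identities to annihilate matrix product states and central polynomials to cut and rejoin them. Using squares to pass from a mixture to its components is familiar for grouped i.i.d. samples (Vandermeulen & Scott, 2019). Linearizing a rank-one condition follows De Lathauwer et al. (2007), and Lemma B.3 uses the classical staircase of matrix units. Our contribution is to build the square from the unknown decoder itself, with a length independent of $n$, and to derive identification and a singular value gap from it.

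## B Proofs of Short-Window Identification

**Proof roadmap.** Markers annihilate (1) in each environment. An invisible combination vanishes in almost every regular environment. There, only markers can annihilate (1).

### B.1 Operators and two algebraic facts

Let $\Pi_z$ be the coordinate projection of $\mathbb R^{nK}$ onto block $z$. Define

$$\rho_\theta(f)=\Big(\sum_z\mu_{\theta,z}(f)\Pi_z\Big)B_\theta,$$

and extend $\rho_\theta$ multiplicatively and linearly. Then $P_\theta(w)=\alpha_\theta\rho_\theta(w)\mathbf 1$ and $\rho_\theta(\phi_z)=\Pi_zB_\theta$. We often omit $\theta$.

Let $\mathcal V$ be the set of decoder words $v=\phi_{z_0}\cdots\phi_{z_\ell}$. We have $\rho(v)=\tilde B_vB$, where the only nonzero block of $\tilde B_v$ is $B(z_0\cdots z_\ell)$, at position $(z_0,z_\ell)$. In a $\gamma$-regular environment, (B3) applied to each block and then (B2) give

$$\sum_{v\in\mathcal V}\operatorname{tr}(Y\rho(v))^2\ge\gamma^2\|BY\|_F^2\ge\gamma^4\|Y\|_F^2,\qquad Y\in\mathbb R^{nK\times nK}. \tag{2}$$

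Hence every $Y$ is a combination of the $\rho(v)$ whose coefficient vector has norm at most $\gamma^{-2}\|Y\|_F$.

**Fact 1 (Amitsur & Levitzki, 1950).** For real square matrices of size at most $k$, we have $\sum_{\sigma\in\mathfrak S_{2k}}\operatorname{sgn}(\sigma)Y_{\sigma(1)}\cdots Y_{\sigma(2k)}=0$.

**Fact 2 (Formanek, 1987).** There is a multilinear noncommutative polynomial $F(x;x')$, alternating in each of two sets of $K^2$ variables, whose values on $\mathbb R^{K\times K}$ are scalar matrices and are not all zero.

Write $\det(x)$ for the determinant of $K^2$ matrices viewed as vectors in $\mathbb R^{K^2}$. By alternation, we can scale $F$ so that $F(x;x')=\det(x)\det(x')I_K$. Left multiplication by a matrix $a$ has trace $K\operatorname{tr}a$ on $\mathbb R^{K\times K}$, so

$$\sum_i\det(x_1,\dots,ax_i,\dots,x_{K^2})=K\operatorname{tr}(a)\det(x). \tag{3}$$

### B.2 From the mixture to individual environments

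**Lemma B.1 (Markers annihilate).** *If $\psi$ is a marker in an environment with at most $k$ regimes, then $\rho(W_k(\psi;y))=0$ for blocks $y_i$ of any length.*

*Proof.* We have $\rho(\psi)=b\,\Pi_zB$ for some $z$ and scalar $b$. Put $Y_i=\Pi_zB\rho(y_i)\Pi_z$. Then

$$\rho(W_k(\psi;y))=b^{2k+1}\sum_\sigma\operatorname{sgn}(\sigma)Y_{\sigma(1)}\cdots Y_{\sigma(2k)}B .$$

All $Y_i$ live in one block of size at most $k$, so Fact 1 applies. □

**Lemma B.2 (No cancellation between environments).** *Assume Condition A. Let $W$ be a combination of words of length $m\le2K\ell+4K+1$. There is a combination $H(W)$ of length at most $T(K,\ell)$ with the following properties.*

*(a) It is a sum of at most $n^C$ terms with coefficients at most $C$ in absolute value, where $C=C(K,\ell)$. Each term is a concatenation of decoder letters and two copies of $W$.*

*(b) $P_\theta(H(W))\ge0$ for almost every $\theta$.*

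*(c) $P_\theta(H(W))\ge\gamma^{2K^2+5}\|\rho_\theta(W)\|_F^2$ for almost every $\gamma$-regular $\theta$.*

*In particular, if $T\ge T(K,\ell)$ and $W$ is invisible, then $\rho_\theta(W)=0$ for almost every regular $\theta$.*

*Proof.* Fix $z$. For a combination $w$ of words beginning with $\phi_z$, let $[w]$ be the $(z,z)$ block of $\rho(w)$. Since $\rho(w)=\Pi_z\rho(w)$, such combinations satisfy

$$P_\theta(w_1\cdots w_j\phi_z)=\alpha_z[w_1]\cdots[w_j]\mathbf 1_K, \tag{4}$$

where $\alpha_z$ is block $z$ of the initial law.

Let $x=(x_1,\dots,x_{K^2})$ be decoder words of length $\ell$ beginning with $\phi_z$. Their blocks $[x_i]$ are the $\ell$-step path matrices from $z$ to $z$. Let $v\in\mathcal V$ begin with $\phi_z$, and put $a=vW$. Then $\operatorname{tr}[a]=\operatorname{tr}(\rho(v)\rho(W))$. Define

$$H_{z,x,v}=\sum_{i,j}F(x_1,\dots,ax_i,\dots,x_{K^2};\ x_1,\dots,ax_j,\dots,x_{K^2})\,\phi_z .$$

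By Fact 2, (3) and (4),

$$P_\theta(H_{z,x,v})=K^2\,\Pr\nolimits_\theta(Z_1=z)\,\det([x])^2\,\operatorname{tr}\big(\rho(v)\rho(W)\big)^2. \tag{5}$$

Let $H(W)$ be the sum over all $z,x,v$. Its length is $2K^2\ell+2(\ell+1+m)+1\le T(K,\ell)$. Property (a) holds by construction, and (b) follows from (5).

For (c), condition (B3) says that the sum of the outer products of the vectorized path matrices from $z$ to $z$ has all eigenvalues at least $\gamma^2$. Cauchy–Binet gives $\sum_x\det([x])^2\ge\gamma^{2K^2}$. Now sum (5), using (B1) and (2).

If $W$ is invisible, expand one copy of $W$ in each term into words. This shows that $P(H(W))=0$. By (b), $P_\theta(H(W))=0$ almost surely, and (c) finishes the proof. □

For a symmetric tensor $\tau=\sum_ic_i\psi_i^{\otimes(2k+1)}$, write $W_k(\tau;y)=\sum_ic_iW_k(\psi_i;y)$ and

$$\tau_\theta(\mathbf z)=\sum_ic_i\prod_{j=0}^{2k}\mu_{\theta,z_j}(\psi_i),\qquad\mathbf z=(z_0,\dots,z_{2k}).$$

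**Lemma B.3 (Off-diagonal values are visible).** *Let $\theta$ be $\gamma$-regular. If no state occurs more than $2K$ times in $\mathbf z$, then*

$$\tau_\theta(\mathbf z)^2\le\gamma^{-12k-2}\sum_{y\in\mathcal V^{2k}}\|\rho_\theta(W_k(\tau;y))\|_F^2 .$$

*Proof.* Define the multilinear map

$$S(Y_1,\dots,Y_{2k})=\sum_{\mathbf z'}\tau_\theta(\mathbf z')\sum_\sigma\operatorname{sgn}(\sigma)\,\Pi_{z'_0}Y_{\sigma(1)}\Pi_{z'_1}\cdots Y_{\sigma(2k)}\Pi_{z'_{2k}} .$$

Then $\rho(W_k(\tau;y))=S(B\rho(y_1),\dots,B\rho(y_{2k}))B$.

Since $\tau_\theta$ is symmetric, we may sort $\mathbf z$. Each block has $K$ indices. We can therefore choose an index $i_j$ in block $z_j$ for each $j$, so that every chosen index is used either once or at two consecutive positions. Let $E_j$ be the matrix unit at $(i_{j-1},i_j)$.

The corresponding edges form a directed path with at most one loop at each vertex. They can be traversed consecutively in only one order. Hence the $(i_0,i_{2k})$ entry of $S(E_1,\dots,E_{2k})$ is $\tau_\theta(\mathbf z)$.

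By (2) and (B2), each $E_j$ is a combination of the matrices $B\rho(v)$, $v\in\mathcal V$, with coefficient norm at most $\gamma^{-3}$. Multilinearity, Cauchy–Schwarz and $\|B^{-1}\|\le\gamma^{-1}$ give the bound. □

### B.3 Completion of the proofs

*Proof of Theorem 1.* The first claim of (i) is Lemma B.1. Conversely, suppose $\psi$ passes the test. The length of $W_K(\psi;y)$ is $2K\ell+4K+1$. By Lemma B.2, in almost every regular environment, $\rho(W_K(\psi;y))=0$ for all of the finitely many $y\in\mathcal V^{2K}$. Lemma B.3 with $\mathbf z=(z,\dots,z,z')$ gives

$$\mu_{\theta,z}(\psi)^{2K}\mu_{\theta,z'}(\psi)=0\qquad(z\ne z').$$

So $\psi$ is a marker.

For (ii), each $\phi'_y$ passes the test, so it is a marker in almost every regular environment of the first model. The letter $f=1-\sum_y\phi'_y$ has zero operator in the second model and is therefore invisible. Lemma B.2 and the invertibility of $B$ give $\mu_{\theta,z}(f)=0$ for all $z$, in almost every regular $\theta$.

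Thus the $n'$ vectors $(\mu_{\theta,z}(\phi'_y))_z$ each have at most one nonzero entry, and they sum to $\mathbf 1_n$. Such $\theta$ exist by Condition B, so $n'\ge n$. Exchanging the models gives $n'=n$. The vectors must then be the $n$ distinct unit vectors. □

*Proof of Corollary 1.* Linear independence makes $f\mapsto(\mu_z(f))_z$ surjective, so both models satisfy Condition A. A letter with zero mean under all emissions of one model is invisible. By Lemma B.2 and Condition B, it has zero mean under all emissions of the other. The two families of emissions therefore have the same span, and $n=n'$.

Assume $K'\le K$. By Lemma B.1 in the second model, $W_k(\phi'_y;\cdot)$ is invisible for $k=K'$ and for $k=K$. Taking $k=K$, Theorem 1(i) shows that each $\phi'_y$ is a marker for $\mu$. In the expansion $\mu_z=\sum_y\mu_z(\phi'_y)\mu'_y$, the coefficient matrix is thus invertible with at most one nonzero entry per column. Its rows sum to one, so it is a permutation matrix.

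If $K'<K$, take $k=K'$. Lemmas B.2 and B.3 now apply to constant tuples, because $2K'+1\le2K$. They give $\mu_z(\phi'_y)=0$ for all $z$, a contradiction. Finally, $\Pr(Z_{1:T}=z_{1:T})=P(\phi_{z_1}\cdots\phi_{z_T})$ in both models. □

*Proof of Proposition 1.* Up to ordering of indices, $B$ is the product of $A\otimes I_n$ and $\bigoplus_rp_r$, so it is invertible. Its blocks $B_{yy'}=A\Delta_{yy'}$, where $\Delta_{yy'}=\operatorname{diag}(p_r(y'\mid y))$, are invertible too.

Fix $z$, and let $V_m(y)$ be the span of the $m$-step path matrices from $z$ to $y$. Put $d_m=\max_y\dim V_m(y)$. Since $V_m(y)B_{yy'}\subseteq V_{m+1}(y')$, every $V_{m+1}(y')$ has dimension at least $d_m$. As $1\le d_m\le K^2$, some $m\le3K^2-2$ has $d_m=d_{m+3}$. Then

$$V_j(y)B_{yy'}=V_{j+1}(y')\qquad\text{for all }y,y'\text{ and }j\in\{m+1,m+2\}.$$

It follows that $V_{m+2}(y')$ and $V_{m+3}(y')$ are invariant under right multiplication by

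$$B_{xy'}^{-1}B_{xx'}B_{yx'}^{-1}B_{yy'}=\Delta_{xy'}^{-1}\Delta_{xx'}\Delta_{yx'}^{-1}\Delta_{yy'} .$$

As $x,x',y$ vary, these diagonal matrices separate every pair $r\ne s$, since otherwise $p_r/p_s$ would factor. So both spaces are invariant under right multiplication by all diagonal matrices.

Take an invertible $Y\in V_{m+2}(y)$, such as a path matrix. With $E_{rs}$ denoting matrix units, $V_{m+3}(y')$ contains $YE_{rr}AE_{ss}=A_{rs}YE_{rs}$ for all $r,s$. Hence $d_m=d_{m+3}=K^2$. Every $V_j(y)$ with $j>m$ is therefore the full matrix space, including for $j=3K^2$. □

## C Proof of Efficient Learning

**Proof roadmap.** We bound the distance of a tensor from the decoder span by its off-diagonal values, deduce a singular value gap, and propagate the sampling error.

Throughout, $\Lambda$ denotes a bound of the form $(D/\gamma)^{C(K,\ell)}$, which may change between lines. Note that $2\le n\le D$. Let $\mathcal N=\operatorname{span}\{\phi_z^{\otimes q}\}$. For linear letters, $\tau_\theta(\mathbf z)=\tau(m_{\theta,z_1},\dots,m_{\theta,z_q})$.

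**Lemma C.1 (Anti-concentration).** *For $\psi\in U$ and symmetric $\tau\in U^{\otimes q}$,*

$$\|\psi\|^2\le\Lambda\sum_z\mathbb E\langle\psi,m_{\theta,z}\rangle^2,\qquad \operatorname{dist}(\tau,\mathcal N)^2\le\Lambda\sum_{\mathbf z\ \mathrm{nonconstant}}\mathbb E\,\tau_\theta(\mathbf z)^2 .$$

*Proof.* Condition on $(m^0_z)_z$. These vectors have norm at most one, being conditional means of the $m_{\theta,z}$. Write $\xi_z=\sum_at_{z,a}e_a$ in the orthonormal basis of Assumption 1. The vectors $m^0_z$ and $e_a$ form a basis of $U$. Its dual basis consists of the $\phi_z$ and the vectors $e_a-\sum_z\langle e_a,m^0_z\rangle\phi_z$, all of norm at most $\Lambda$.

A polynomial of degree at most $q$ in the $t_{z,a}$ has all coefficients bounded by $\Lambda$ times its $L^2$ norm. To see this, expand it in products of normalized Legendre polynomials on $[-\gamma,\gamma]$. At most $(D^2+1)^q$ products occur, and each has coefficients $O_q(\gamma^{-q})$.

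Applying this to $\langle\psi,m^0_z+\xi_z\rangle$ bounds every $\langle\psi,m^0_z\rangle$ and $\langle\psi,e_a\rangle$. Expansion in the dual basis proves the first inequality.

For the second, consider an entry

$$\tau(m^0_{z_1},\dots,m^0_{z_j},e_{a_{j+1}},\dots,e_{a_q})$$

other than the $n$ entries $\tau(m^0_z,\dots,m^0_z)$. Since $n\ge2$, we can extend $z_1,\dots,z_j$ to a nonconstant tuple $\mathbf z$. By symmetry of $\tau$, the coefficient of $\prod_{i>j}t_{z_i,a_i}$ in $\tau_\theta(\mathbf z)$ is a positive integer multiple of this entry. All such entries are therefore bounded by $\Lambda$ times the $L^2$ norm of an off-diagonal value.

They are the only possibly nonzero entries of $\tau-\sum_z\tau(m^0_z,\dots,m^0_z)\phi_z^{\otimes q}$. Expand this tensor in the dual basis, and then average over $(m^0_z)_z$. □

**Lemma C.2 (Singular value gap).** *The kernel of $L_1$ is $U^\perp$. With $Q$ the projector onto $U$, the kernel of $L:\tau\mapsto(L_q\tau,\tau-Q^{\otimes q}\tau)$ on symmetric tensors is $\mathcal N$. The nonzero singular values of both maps are at least $1/\Lambda$.*

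*Proof.* Pad the terms of $H(W)$ on the right with the letter $c$ to reach length $T$. In each term, regard one copy of $W$ as part of the context. The context then has tensor norm at most $\Lambda\|W\|$. Cauchy–Schwarz and Lemma B.2 give

$$\int_{\gamma\text{-regular}}\|\rho_\theta(W)\|_F^2\,dG\le\Lambda\,P(H(W))\le\Lambda\,\|W\|\,\|\mathcal C(W)\|. \tag{6}$$

By clause 4 of Assumption 1, the expectation of a nonnegative function of the means is at most $1/\gamma$ times its integral over the $\gamma$-regular environments.

For $\psi\in U$, combine this remark with Lemma C.1, (B2) and (6). The result is $\|\psi\|^2\le\Lambda\|\psi\|\|L_1\psi\|$. Also $M\in U^{\otimes T}$, so $L_1$ vanishes on $U^\perp$. This proves the claims about $L_1$.

For $y\in\mathcal V^{2K}$, multilinearity in the letters of $y$ gives

$$\|W_K(\tau;y)\|\le\Lambda\|\tau\|,\qquad\|\mathcal C(W_K(\tau;y))\|\le\Lambda\|L_q\tau\| .$$

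A nonconstant tuple of length $q$ repeats no state more than $2K$ times. For symmetric $\tau\in U^{\otimes q}$, Lemma C.1, the same remark, Lemma B.3 and (6) therefore yield

$$\operatorname{dist}(\tau,\mathcal N)^2\le\Lambda\|\tau\|\|L_q\tau\| .$$

If also $\tau\perp\mathcal N$, this says $\|L_q\tau\|\ge\|\tau\|/\Lambda$. By Lemma B.1, $L_q$ vanishes on $\mathcal N$. Finally, $L_q=L_qQ^{\otimes q}$ because $M\in U^{\otimes T}$, and the second component of $L$ is the projection onto the complement of $U^{\otimes q}$. □

We use the following special case of the robust form of Jennrich's algorithm.

**Fact 3 (Bhaskara et al., 2014, Section 2).** Let an order-three tensor be a sum of $n$ rank-one terms whose three factor matrices have full column rank and singular values in $[1/\kappa,\kappa]$. There is a polynomial $p$ in the dimensions, $\kappa$, $1/\varepsilon$ and $1/\delta$ such that, given the tensor within error $1/p$, a randomized polynomial-time algorithm returns its rank-one terms within $\varepsilon$ with probability at least $1-\delta$.

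*Proof of Theorem 2.* Since $\|X_1\otimes\cdots\otimes X_T\|\le1$, the sample mean of $N$ windows satisfies $\mathbb E\|\hat M-M\|^2\le1/N$. With probability at least $1-\delta/2$, its error is at most $\eta=(2/(N\delta))^{1/2}$. The estimates of $L_1$ and $L_q$ then have error at most $\Lambda\eta$.

Kernel projectors are stable in the following sense. Suppose a map has nonzero singular values at least $s$ and is perturbed by at most $e<s/4$. Thresholding at $s/2$ selects a subspace with the dimension of the true kernel. Each unit vector in it has true image of norm at most $2e$, so it lies within $2e/s$ of the kernel. The two projectors thus differ by at most $2e/s$ in operator norm.

Use this in steps 2 and 3, with $s$ from Lemma C.2. For inverse-polynomially small $\eta$, we obtain $n$ exactly, and the projectors onto $U$ and $\mathcal N$ within $\Lambda\eta$.

Put $u_z=\phi_z/\|\phi_z\|$. The matrix with columns $u_z$ has a left inverse with rows $\|\phi_z\|(m^0_z)^\top$, so its singular values lie in $[\gamma/\sqrt n,\sqrt n]$. The same bounds hold for the columns $u_z^{\otimes j}$, $j\ge1$. Indeed, their Gram matrix is an entrywise power of a Gram matrix with unit diagonal, and the Schur product theorem applies.

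Let $(g_z)$ be the basis of $\mathcal N$ dual to $(u_z^{\otimes q})$. The projector onto $\mathcal N$ is the tensor

$$\sum_zu_z\otimes u_z^{\otimes(q-1)}\otimes g_z .$$

It satisfies Fact 3 with $\kappa=\sqrt n/\gamma$, and each term has norm at least $1/\kappa$. With probability at least $1-\delta/2$, step 4 therefore returns the $u_z$, up to signs and order, to any prescribed inverse-polynomial accuracy.

Since $\langle c,m_{\theta,z}\rangle=1$ almost surely, we have $c\perp V$ and $\langle c,m^0_z\rangle=1$. Hence $Qc=\sum_z\phi_z$. Step 5 is a least-squares problem with condition number at most $n/\gamma$, and it recovers the signs and lengths. A polynomial $N$ makes the final error at most $\varepsilon$. All arrays have size $D^{O(T)}$, which bounds the running time. □

## D Identification Boundaries and Counterexamples

**Counterexample 1 (No temporal dependence).** Let each sequence be i.i.d. Bernoulli$(p)$, with $p$ drawn from $[0.4,0.6]$. For any $0\le a<0.4$ and $0.6<b\le1$, this is a model with $n=2$, $K=\ell=1$ and shared emissions Bernoulli$(a)$ and Bernoulli$(b)$. The transition matrices are positive and of rank one, so only (B2) fails. No window identifies the sensor.

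**Counterexample 2 (Four observations).** Consider stationary chains on $\{\pm1\}$ with mean $m\in(-1,1)$ and second eigenvalue $\lambda\in(0,1)$. They are regular and reversible. Their laws on four observations lie in the affine space $\mathcal S$ of unit-mass signed measures whose moments are invariant under shifts and reversal. This space has seven coordinates, the moments over

$$\{1\},\ \{1,2\},\ \{1,3\},\ \{1,4\},\ \{1,2,3\},\ \{1,2,4\},\ \{1,2,3,4\}.$$

With $v=1-m^2$, the first six equal

$$m,\qquad m^2+v\lambda^j\ \ (j=1,2,3),\qquad m^3+mv(2\lambda-\lambda^2),\qquad m^3+mv(\lambda+\lambda^2-\lambda^3).$$

The seventh is a polynomial equal to $m^4$ at $\lambda=0$.

These seven polynomials and the constant are linearly independent. In a linear relation, setting $\lambda=0$ removes the constant, the first and the seventh. The rest are separated by parity in $m$ and by powers of $\lambda$.

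The finite mixtures of these chains therefore contain an interior point of $\mathcal S$. Flipping each observation independently with probability $\epsilon$ multiplies moments of order $j$ by $(1-2\epsilon)^j$, so it preserves $\mathcal S$. For small $\epsilon>0$, the flipped interior point is again such a mixture. A noisy sensor and a noiseless sensor thus give the same law on four observations, with every environment regular.

**Counterexample 3 (The window must grow with the regime count).** Take $\ell=3K^2$ and $T=K$. Regularity is the nonvanishing of a polynomial on the convex set of pairs $(\alpha,B)$. Regular pairs exist by Proposition 1, so they are dense. Any latent path of length $K$ is produced with probability one by an environment that uses its regime as a clock.

The finite mixtures of regular environments thus form a dense convex subset of the laws on $[n]^K$. This subset contains every positive law, including the uniform law. All invertible doubly stochastic sensors on $[n]$ preserve the uniform law, so they cannot be distinguished.

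**Counterexample 4 (Hardness without perturbation).** Deciding whether a 3-uniform hypergraph is 2-colorable is NP-complete (Lovász, 1973). Given a hypergraph on $d$ vertices, create one environment for each vertex and each hyperedge, and draw them uniformly. Let $x_e\in\{0,1\}^d$ be the indicator vector of environment $e$. Its two states emit $(1/2,\pm x_e/4)$ deterministically. Every chain starts uniformly and keeps its state with probability $3/4$. Samples can be generated efficiently from the hypergraph.

A linear letter takes the values $0$ and $1$ on the two states of every environment exactly when it equals $(1,2\psi)$ with $\langle\psi,x_e\rangle=\pm1$ for all $e$. The vertex equations say that $\psi\in\{\pm1\}^d$. The hyperedge equations say that no hyperedge is monochromatic.

For a colorable hypergraph, label the states according to a coloring. Assumption 1 then holds with $K=\ell=1$ and inverse-polynomial $\gamma$, except that $\xi_z=0$. Any vector within distance one of a decoder letter reveals a proper coloring through its signs. So Theorem 2 without the perturbation would imply NP = RP, even if the algorithm could return any valid decoder.
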